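\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
\textbf{\Large Short Proofs, and a Correction, for Approximate Inference\\[2pt]
in Observation Driven Time Series Models}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article revisits the approximate Bayesian computation (ABC) method of
Jasra, Kantas and Ehrlich for observation driven time series. Their main
result has two parts: the ABC estimator converges to the maximisers of a
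limiting contrast, and the noisy ABC estimator converges to the true
parameter. We prove the first part at full strength, directly from Birkhoff's
theorem. The proof uses no stationary approximation of the likelihood, no
uniform law of large numbers and no general consistency theorem. The second
part is false as stated: we give a model which satisfies all the assumptions
and in which the limit is $c\theta^*$, with $0<c<1$. It becomes true when the
state recursion is run on the unperturbed data, and our argument proves this
version too. Lastly, we prove in a few lines a sharper form of the variance
bound behind the $\mathcal{O}(n^2)$ cost of their Markov chain Monte Carlo
(MCMC) kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an observation driven model \cite{cox}, of which GARCH is a familiar case,
a state $X_k\in\X$ fixes the law of the next observation $Y_{k+1}\in\Y$ and is
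then updated by it. Writing $\mathscr{F}_k=\sigma(X_j,Y_j:j\le k)$,
\begin{equation}\label{eq:model}
Y_{k+1}\mid\mathscr{F}_k\sim H(X_k,\cdot),\qquad
X_{k+1}=\Phi^{\theta}(X_k,Y_{k+1}),
\end{equation}
where $\theta\in\Theta$ is unknown and $H(x,dy)=h(x,y)\mu(dy)$. Suppose that
$H$ can be simulated but $h$ cannot be evaluated. Jasra, Kantas and Ehrlich
\cite{jke} then replace $h$ by its average over a ball of radius $\epsilon$.
Their main result describes the limit of the resulting estimator, both for the
original data (their Proposition 2.1) and for data perturbed by uniform noise
as in \cite{dean,fp} (their Proposition 2.2). We refer throughout to the arXiv
version of \cite{jke}, and our propositions are numbered to match.

The proof in \cite{jke} checks the hypotheses of a general theorem of Douc,
Doukhan and Moulines \cite[Theorem 21]{ddm}. Written out, it has three stages.
First, the recursion started in the remote past is shown to converge uniformly
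in $\theta$, which yields a stationary log-likelihood that is continuous in
$\theta$. Second, the actual log-likelihood is shown to be uniformly close to
the stationary one. Third, a consistency theorem for stationary contrasts
\cite[Theorem 35]{ddm} is applied. The shortest alternative known to us keeps
the first two stages and uses a uniform ergodic theorem for the third; see
\cite{sm} and, for a recent instance, \cite{krabbe}.

We replace the three stages by one inequality. Each term of the log-likelihood
is at most its supremum over nearby parameters \emph{and over all values of
the state $m$ steps earlier}. This supremum is a fixed bounded function of
$m+1$ consecutive observations, so Birkhoff's theorem applies to it as it
stands and there is no approximation error to estimate. Suprema over parameter
neighbourhoods go back to Wald \cite{wald}. Eliminating the initial state in
order to bound a likelihood by a stationary quantity is an idea from the
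hidden Markov model literature \cite{leroux,dmov}, where it is applied to
blocks of observations. Our observation is that for \eqref{eq:model} it works
term by term and from both sides, and then gives the whole proof.

For noisy ABC we do not prove the printed statement, because it is false. The
proof in \cite{jke} treats the perturbed data as a sample from the smoothed
model; the same reasoning appears in \cite[Section 2.2]{jasra}. This is valid
for hidden Markov models \cite{dean}, whose state ignores the observations. In
\eqref{eq:model}, however, the true state is updated with the unperturbed
observation and the fitted state with the perturbed one. We give a
counterexample, and prove consistency when either side of this mismatch is
corrected. We know of no earlier mention of the error.

Section \ref{sec:model} states the consistency results. Section \ref{sec:comp}
treats the variance and cost bounds of \cite{jke}. Section \ref{sec:example}
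presents the counterexample and Section \ref{sec:summ} concludes. The proofs
are collected in the appendix.

\section{ABC approximations and their limits}\label{sec:model}

\subsection{The ABC and noisy ABC estimators}

Let $(\X,d)$ and $(\Theta,\mathsf{d})$ be compact metric spaces. We take
$\Y=\mathbb{R}^{d_y}$, so that noise can be added; a smaller observation set
is accommodated by concentrating $\mu$ on it. All maps are measurable. Write
$\Phi^\theta(u_{i:j})(x)$ for the state reached from $x$ by feeding in
$u_i,\dots,u_j$ in that order (it is $x$ if $j<i$).

Fix $\epsilon>0$ and let $B_\epsilon(y)$ be the open ball of radius $\epsilon$
about $y$. The perturbed observations are $\hat Y_k=Y_k+\epsilon Z_k$, where
the $Z_k$ are i.i.d., uniform on $B_1(0)$ and independent of the model. Let
$H^\epsilon(x,\cdot)$ be the convolution of $H(x,\cdot)$ with the uniform law
on $B_\epsilon(0)$. Put
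\[
h^\epsilon(x,y)=\frac{H(x,B_\epsilon(y))}{\mu(B_\epsilon(0))},\qquad
g(x,y)=\frac{H(x,B_\epsilon(y))}{\mu(B_\epsilon(y))}.
\]
The ABC likelihood of \cite{jke} is built from $h^\epsilon$. We use $g$, which
differs by a factor free of $x$ and so gives the same estimators. The two
coincide when balls of radius $\epsilon$ have equal measure, as the proofs in
\cite{jke} suppose. Points with $\mu(B_\epsilon(y))=0$ almost surely do not
occur in the data, perturbed or not; there we set $g=\underline h$, the
constant in (A\ref{as:reg}) below. Since $H^\epsilon(x,\cdot)$ has Lebesgue
density $H(x,B_\epsilon(y))/\mathrm{vol}(B_\epsilon(0))$,
\begin{equation}\label{eq:dens}
H^\epsilon(x,dy)=g(x,y)\,
\frac{\mu(B_\epsilon(y))}{\mathrm{vol}(B_\epsilon(0))}\,dy .
\end{equation}

Data enter the likelihood in two places, which we keep apart. For a sequence
$U$ that drives the recursion, a sequence $V$ at which the density is
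evaluated, and a starting point $x\in\X$, let
\[
l_n(\theta)=\frac1n\sum_{k=1}^n
\log g\big(\Phi^\theta(U_{1:k-1})(x),V_k\big).
\]
Given a prior density $\xi$, denote by $\theta_n[U,V]$ any maximiser of
$l_n+n^{-1}\log\xi$. This is a maximum \emph{a posteriori} (MAP) estimator,
whenever one exists. A constant $\xi$ gives the maximum likelihood estimator
(MLE). The ABC estimator of \cite{jke} is $\theta_n[Y,Y]$ and their noisy ABC
estimator is $\theta_n[\hat Y,\hat Y]$.

\subsection{Consistency results}

The assumptions are those of \cite{jke}.

\begin{hypA}\label{as:prior}
The likelihood is started at a fixed $x\in\X$, the prior density $\xi$ is
positive and bounded, and the data follow \eqref{eq:model} with
$\theta=\theta^*\in\Theta$.
\end{hypA}
\begin{hypA}\label{as:erg}
The process $\{X_k,Y_k\}_{k\in\mathbb{Z}}$ is stationary and
$\{Y_k\}_{k\in\mathbb{Z}}$ is ergodic.
\end{hypA}
\begin{hypA}\label{as:reg}
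Each map $\theta\mapsto\Phi^\theta(x,y)$ is continuous. For some constants
$C,\underline h,\overline h\in(0,\infty)$ and all $x,x',y$, we have
$|h(x,y)-h(x',y)|\le Cd(x,x')$ and $\underline h\le h(x,y)\le\overline h$.
\end{hypA}
\begin{hypA}\label{as:contr}
For some measurable $\varrho:\Y\to(0,1)$, every map $\Phi^\theta(\cdot,y)$ is
$\varrho(y)$-Lipschitz.
\end{hypA}
\begin{hypA}\label{as:id}
(a) The map $x\mapsto H(x,\cdot)$ is injective. (b) If
$\Phi^\theta(Y_{-\infty:0})=\Phi^{\theta'}(Y_{-\infty:0})$ a.s., then
$\theta=\theta'$.
\end{hypA}

The infinite composition is defined as follows. For a stationary ergodic $U$,
the compact sets $K_m^\theta=\Phi^\theta(U_{1-m:0})(\X)$ decrease in $m$, and
\begin{equation}\label{eq:diam}
\diam K_m^\theta\le\diam(\X)\prod_{j=1-m}^0\varrho(U_j)
\le\diam(\X)\Big(\frac1m\sum_{j=1-m}^0\varrho(U_j)\Big)^m\longrightarrow0
\quad\text{a.s.},
\end{equation}
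because the average tends to $\E[\varrho(U_0)]<1$. Their intersection is a
single point, denoted $\Phi^\theta(U_{-\infty:0})$ or, for short, $X^\theta$.
The limiting contrast and its set of maximisers are
\[
L(\theta)=\E[\log g(X^\theta,V_1)],\qquad
\Theta_\epsilon[U,V]=\arg\max_{\theta\in\Theta}L(\theta).
\]

\begin{prop}\label{prop:abc}
Assume (A\ref{as:prior}--\ref{as:contr}) and let
$\{U_k,V_k\}_{k\in\mathbb{Z}}$ be stationary and ergodic. For every $x\in\X$
and $\epsilon>0$, the set $\Theta_\epsilon[U,V]$ is non-empty and
\[
\mathsf{d}\big(\theta_n[U,V],\Theta_\epsilon[U,V]\big)\longrightarrow0
\quad\text{a.s.}
\]
\end{prop}

The case $U=V=Y$ gives \cite[Proposition 2.1]{jke}, for the MAP estimator as
well as the MLE. Indeed, $\log h^\epsilon-\log g$ is free of $x$, and is
bounded above because $\mu(\Y)\le1/\underline h$. So every maximiser of $L$
also maximises $\E[\log h^\epsilon(X^\theta,Y_1)]$.

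\begin{prop}\label{prop:noisy}
Assume (A\ref{as:prior}--\ref{as:id}). For every $x\in\X$ and $\epsilon>0$:
\begin{enumerate}
\item[(i)] $\theta_n[Y,\hat Y]\to\theta^*$ a.s.
\item[(ii)] $\theta_n[\tilde Y,\tilde Y]\to\theta^*$ a.s., whenever $\tilde Y$
is a stationary ergodic observation process of the smoothed model, that is, of
\eqref{eq:model} with $(H^\epsilon,\theta^*)$ in place of $(H,\theta)$. Here
(A\ref{as:id})(b) is required of $\tilde Y$ instead of $Y$.
\end{enumerate}
\end{prop}

Part (ii) is the situation to which the argument for
\cite[Proposition 2.2]{jke} applies. It yields that proposition when $\hat Y$
happens to follow the smoothed model, but Section \ref{sec:example} shows that
this can fail. Part (i) is the version to use in practice: centre the balls at
the perturbed data and update the state with the original data. It costs
nothing extra, since the user holds both sequences.

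\begin{rem}\label{rem:id}
In \cite{jke}, the equality in (A\ref{as:id})(b) is written for $Y$ but under
the law of the perturbed data, so the condition may also be read as one on
$\hat Y$. Our counterexample satisfies both readings. For part (i), a
condition on $Y$ is unavoidable: if
$\Phi^\theta(Y_{-\infty:0})=\Phi^{\theta^*}(Y_{-\infty:0})$ a.s., the data
follow \eqref{eq:model} for $\theta$ as well as for $\theta^*$. When $\mu$
dominates Lebesgue measure, the condition on $\hat Y$ implies the one on $Y$.
\end{rem}

\section{Computational results}\label{sec:comp}

The MCMC kernel of \cite{jke} adapts the $N$-hit kernel of \cite{lee}. Fix the
data and a proposed value $\gamma=(\theta,x_0)$. Independently for each
$k\le n$, the kernel simulates pseudo-observations until $N$ of them have
fallen in the $k$th ball. Let $\alpha_k=\alpha_k(y_{1:k},\epsilon,\gamma)$ be
the probability of a hit and $M_k$ the number of simulations used. Then
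$\prod_k\alpha_k$, which is proportional to the ABC likelihood, is estimated
by $\prod_k(N-1)/(M_k-1)$. In this section $H$ may depend on $\theta$, and we
assume only the following.

\begin{hypA}\label{as:pos}
Every $\alpha_k$ is positive.
\end{hypA}

\subsection{Choosing $N$}

\begin{prop}\label{prop:var}
Assume (A\ref{as:pos}). For $n\ge1$ and $N\ge n+2$,
\[
\E\bigg[\bigg(\prod_{k=1}^n\frac{N-1}{\alpha_k(M_k-1)}-1\bigg)^2\bigg]
\le\frac{n}{N-1-n}.
\]
In particular, if $\beta\in(0,1)$ and $N\ge2n/(1-\beta)$, the left side is at
most $n/(\beta N)$.
\end{prop}

The last assertion is \cite[Proposition 3.1]{jke}. The estimator of a single
factor is Haldane's \cite{haldane}, and the bound on its variance is classical
\cite{ms}. Factorising the second moment is also the starting point in
\cite{jke} and in \cite[Section 3.1]{sgl}. The saving lies in the next step:
Bernoulli's inequality replaces the two alternating binomial sums, and the
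cases according to the parity of $n$, that occupy most of the proof in
\cite{jke}.

\subsection{Cost per iteration}

\begin{prop}\label{prop:cost}
Let $N\ge2$ and suppose that $\alpha_k\ge C>0$ for all $k$ and almost every
proposed $\gamma$. At every iteration, $\E[\sum_{k=1}^nM_k]\le nN/C$.
\end{prop}

This is \cite[Proposition 3.2]{jke}, included with its original argument for
completeness. Under its hypothesis, $N=2n+1$ gives relative variance at most
one at expected cost $\mathcal{O}(n^2)$. Both propositions involve only the
$\alpha_k$, so they also cover the likelihood in Proposition
\ref{prop:noisy}(i).

\section{A counterexample}\label{sec:example}

\subsection{Model}

Let $\Y=\mathbb{R}$, $\mu=\mathcal{N}(0,1)$ and $\X=\Theta=[-\frac12,\frac12]$,
with the uniform prior. Write $s(y)=1$ for $y\ge0$ and $s(y)=-1$ for $y<0$,
and set
\[
h(x,y)=1+x\,s(y),\qquad\Phi^\theta(x,y)=\theta\,s(y).
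\]
Thus $\theta$ is the correlation between the signs of successive observations.

\subsection{Limit of the noisy ABC estimator}

\begin{prop}\label{prop:counter}
For every $\theta^*\in\Theta$, the stationary version of this model satisfies
(A\ref{as:prior}--\ref{as:id}). For every $x\in\X$ and $\epsilon>0$,
\[
\theta_n[\hat Y,\hat Y]\longrightarrow c\,\theta^*\quad\text{a.s.},
\qquad c=\E\big[1\wedge(|Y_0|/\epsilon)\big]\in(0,1).
\]
Hence \cite[Proposition 2.2]{jke} fails for every $\theta^*\ne0$.
\end{prop}

This is the attenuation familiar from regression on a noisy covariate.

\begin{rem}\label{rem:circle}
The failure does not come from an unbounded $\Y$, from balls of unequal
measure, or from the stationary start. On the circle
$\mathbb{R}/2\pi\mathbb{Z}=[-\pi,\pi)$, with $\mu$ uniform and
$0<\epsilon<\pi$, the same model gives $c=1-\epsilon/\pi$. In both versions
the limit is unchanged if the data start from $X_0=x$.
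\end{rem}

\section{Conclusions}\label{sec:summ}

The convergence of the ABC estimator follows from Birkhoff's theorem, applied
to suprema over the parameter and an earlier state. Noisy ABC is consistent if
the noise is kept out of the state recursion, and need not be otherwise. The
proof of Proposition \ref{prop:abc} also gives slightly more than was stated:
\begin{itemize}
\item it uses only that $\log g$ is bounded and continuous in $x$, so the
Lipschitz condition on $h$ can be weakened to continuity in $x$, and $\Y$ can
be any separable metric space;
\item its bounds do not involve the starting point, which may therefore depend
on $n$, $\theta$ and the data, and in particular may be estimated along with
$\theta$.
\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:model}}

We use two textbook facts from ergodic theory \cite[Chapter 2]{petersen}. The
averages of a bounded, real, stationary ergodic sequence converge a.s.\ to its
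mean (Birkhoff). A stationary ergodic sequence and an independent i.i.d.\
sequence are jointly ergodic; thus $\{Y_k,\hat Y_k\}$ is stationary and
ergodic.

\begin{proof}[Proof of Proposition \ref{prop:abc}]
As $g(x,y)$ is an average of $h(x,\cdot)$, the function $f=\log g$ is bounded
and continuous in $x$. For $m\ge1$ and $O$ in a countable base of non-empty
open subsets of $\Theta$, set
\[
G_k^{O,m}=\sup_{\theta\in O,\ z\in\X}
f\big(\Phi^\theta(U_{k-m:k-1})(z),V_k\big).
\]
The map $\Phi^\theta(z,y)$ is continuous in $\theta$ and $1$-Lipschitz in $z$,
so the function under the supremum is continuous on the compact set
$\Theta\times\X$. In particular the supremum is measurable. By Birkhoff's
theorem, outside one null set,
$n^{-1}\sum_{k=1}^nG_k^{O,m}\to\E[G_1^{O,m}]$ for all $O$ and $m$.

Fix such an outcome, and take any sequences $n_j\to\infty$ and
$t_j\to\theta\in\Theta$. If $O\ni\theta$, then $t_j\in O$ for large $j$. For
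$k>m$, the $k$th summand of $l_{n_j}(t_j)$ is then at most $G_k^{O,m}$: take
$z=\Phi^{t_j}(U_{1:k-m-1})(x)$. The first $m$ summands are bounded, so
\[
\limsup_j\,l_{n_j}(t_j)\le\E[G_1^{O,m}].
\]
As $O$ shrinks to $\theta$, uniform continuity gives
$G_1^{O,m}\to\max_{K_m^\theta}f(\cdot,V_1)$. As $m\to\infty$, this maximum
tends a.s.\ to $f(X^\theta,V_1)$, by \eqref{eq:diam}. Bounded convergence now
gives $\limsup_jl_{n_j}(t_j)\le L(\theta)$. The same argument applies to $-f$.
Hence, with probability one,
\begin{equation}\label{eq:cc}
l_{n_j}(t_j)\to L(\theta)\quad\text{whenever }n_j\to\infty
\text{ and }t_j\to\theta .
\end{equation}

For every $\theta$, the estimator $\theta_n=\theta_n[U,V]$ satisfies
$l_n(\theta_n)\ge l_n(\theta)+n^{-1}\log(\xi(\theta)/\sup\xi)$. By
\eqref{eq:cc}, each limit point $\bar\theta$ of $(\theta_n)$ therefore has
$L(\bar\theta)\ge L(\theta)$ for every $\theta$. Since $\Theta$ is compact,
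both claims follow.
\end{proof}

The maximiser is identified by the usual Kullback--Leibler argument. That
uniform noise preserves identifiability was also used in \cite{dean}.

\begin{lem}\label{lem:id}
In the setting of Proposition \ref{prop:abc}, assume (A\ref{as:id}) with $U$
in place of $Y$. Suppose that all the $X^\theta$ are measurable with respect
to a $\sigma$-field $\mathscr{G}$, and that
$V_1\mid\mathscr{G}\sim H^\epsilon(X^{\theta^\circ},\cdot)$ for some
$\theta^\circ\in\Theta$. Then $\theta_n[U,V]\to\theta^\circ$ a.s.
\end{lem}

\begin{proof}
Conditioning on $\mathscr{G}$ and using \eqref{eq:dens},
\[
L(\theta^\circ)-L(\theta)=\E\Big[\mathrm{KL}\big(
H^\epsilon(X^{\theta^\circ},\cdot)\,\big\|\,H^\epsilon(X^\theta,\cdot)
\big)\Big]\ge0,
\]
with equality only if the two laws agree a.s. The characteristic function of
the uniform law on $B_\epsilon(0)$ is real analytic and equals one at the
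origin, so it is non-zero on a dense set. In the case of equality, the
characteristic functions of $H(X^{\theta^\circ},\cdot)$ and
$H(X^\theta,\cdot)$ agree on this set, and so everywhere by continuity. Then
(A\ref{as:id}) gives $X^\theta=X^{\theta^\circ}$ a.s.\ and
$\theta=\theta^\circ$. Thus $\Theta_\epsilon[U,V]=\{\theta^\circ\}$, and
Proposition \ref{prop:abc} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noisy}]
For (i), take $(U,V)=(Y,\hat Y)$. The true state
$X_0=\Phi^{\theta^*}(Y_{1-m:0})(X_{-m})$ lies in every $K_m^{\theta^*}$, so
$X_0=X^{\theta^*}$. Given $\mathscr{F}_0$, the law of $V_1$ is
$H^\epsilon(X_0,\cdot)$. Apply Lemma \ref{lem:id} with
$\mathscr{G}=\mathscr{F}_0$ and $\theta^\circ=\theta^*$. For (ii), argue
identically with $U=V=\tilde Y$ and the state and filtration of the smoothed
model.
\end{proof}

\begin{proof}[Proof of the last assertion of Remark \ref{rem:id}]
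Suppose that $\Phi^\theta(Y_{-\infty:0})=\Phi^{\theta'}(Y_{-\infty:0})$ a.s.
By \eqref{eq:diam},
\[
d\big(\Phi^\theta(u_{1:m})(x),\Phi^{\theta'}(u_{1:m})(x)\big)
\le2\diam(\X)\prod_{j=1}^m\varrho(u_j)
\]
for almost every $u_{1:m}$ under the law of $Y_{1-m:0}$. This law is at least
$\underline h^m\mu^{\otimes m}$, so the inequality holds Lebesgue-a.e., and
hence a.s.\ at $\hat Y_{1-m:0}$. Letting $m\to\infty$ gives
$\Phi^\theta(\hat Y_{-\infty:0})=\Phi^{\theta'}(\hat Y_{-\infty:0})$ a.s., and
the condition on $\hat Y$ forces $\theta=\theta'$.
\end{proof}

\section{Proofs for Section \ref{sec:comp}}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Fix $k$ and write $\alpha=\alpha_k$ and $W_k=(N-1)/(\alpha(M_k-1))$. The mass
function $p_N(m)=\binom{m-1}{N-1}\alpha^N(1-\alpha)^{m-N}$, $m\ge N$, of $M_k$
satisfies
\[
\frac{N-1}{\alpha(m-1)}\,p_N(m)=p_{N-1}(m-1).
\]
Applying this identity once, and then twice, and summing over $m$ gives
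\[
\E[W_k]=1,\qquad
\E[W_k^2]\le\E\Big[\frac{(N-1)^2}{\alpha^2(M_k-1)(M_k-2)}\Big]
=\frac{N-1}{N-2}.
\]
By independence and Bernoulli's inequality,
\[
\E\Big[\Big(\prod_{k=1}^nW_k-1\Big)^2\Big]
\le\Big(1-\frac1{N-1}\Big)^{-n}-1
\le\Big(1-\frac n{N-1}\Big)^{-1}-1=\frac{n}{N-1-n}.
\]
If $N\ge2n/(1-\beta)$, then $N\ge2n+1\ge n+2$ and $N-1-n\ge N-2n\ge\beta N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Given the proposed $\gamma$, the variable $M_k$ is a sum of $N$ geometric
variables of mean $1/\alpha_k\le1/C$. Sum over $k$ and average over $\gamma$.
\end{proof}

\section{Proofs for Section \ref{sec:example}}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The observations form a Markov chain whose transition density with respect to
$\mu$ is $1+\theta^*s(y)s(y')\ge\frac12$. The law $\mu$ is invariant because
$\int s\,d\mu=0$, and the stationary chain is ergodic by Doeblin's condition.
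With $X_k=\theta^*s(Y_k)$ this gives (A\ref{as:prior}--\ref{as:erg}).
Assumptions (A\ref{as:reg}--\ref{as:contr}) hold with $C=1$,
$\underline h=\frac12$, $\overline h=\frac32$ and $\varrho\equiv\frac12$.
Finally, $\int s(y)H(x,dy)=x$, and $\Phi^\theta(U_{-\infty:0})=\theta s(U_0)$
for any $U$. So (A\ref{as:id}) holds for both $Y$ and $\hat Y$.

Let $S=s(\hat Y_0)$. Given $Y_0$, the noise changes its sign with probability
$\frac12(1-|Y_0|/\epsilon)^+$, so $\E[s(Y_0)S]=c$. The law of $(Y_0,Z_0)$ is
symmetric about the origin, whence $\E[s(Y_0)\mid S]=cS$. Given $(Y_0,Z_0)$,
the $\mu$-density of $Y_1$ is $1+\theta^*s(Y_0)s(\cdot)$. Given $S$ alone, it
is therefore $1+c\theta^*S\,s(\cdot)$, and so
\[
\hat Y_1\mid S\sim H^\epsilon(c\theta^*S,\cdot).
\]
For $U=V=\hat Y$ we have $X^\theta=\theta S$. Lemma \ref{lem:id} applies with
$\mathscr{G}=\sigma(S)$ and $\theta^\circ=c\theta^*$.
\end{proof}

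\begin{proof}[Proof of Remark \ref{rem:circle}]
On the circle, a rotation by $t\in(-\pi,\pi)$ changes $s$ on a set of
$\mu$-measure $|t|/\pi$, so $\E[s(Y_0)S]=1-\epsilon/\pi$. Call this number
$c$. The rest of the proof is unchanged, except that in Lemma \ref{lem:id} the
injectivity of $x\mapsto H^\epsilon(x,\cdot)$ now follows from
$\int s(y)H^\epsilon(x,dy)=cx$. If the data start from $X_0=x$, the law of
$\{Y_k\}_{k\ge1}$ has density $h(x,Y_1)$ with respect to the stationary law,
so almost sure limits are preserved.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cox}
\textsc{Cox}, D. R. (1981). Statistical analysis of time series: some recent
developments. \emph{Scand. J. Statist.}, \textbf{8}, 93--115.

\bibitem{dean}
\textsc{Dean}, T. A., \textsc{Singh}, S. S., \textsc{Jasra}, A. \&
\textsc{Peters}, G. W. (2014). Parameter estimation for hidden Markov models
with intractable likelihoods. \emph{Scand. J. Statist.}, \textbf{41},
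970--987. arXiv:1103.5399.

\bibitem{ddm}
\textsc{Douc}, R., \textsc{Doukhan}, P. \& \textsc{Moulines}, E. (2013).
Ergodicity of observation-driven time series models and consistency of the
maximum likelihood estimator. \emph{Stoch. Proc. Appl.}, \textbf{123},
2620--2647. Numbering as in arXiv:1210.4739.

\bibitem{dmov}
\textsc{Douc}, R., \textsc{Moulines}, E., \textsc{Olsson}, J. \&
\textsc{van Handel}, R. (2011). Consistency of the maximum likelihood
estimator for general hidden Markov models. \emph{Ann. Statist.}, \textbf{39},
474--513.

\bibitem{fp}
\textsc{Fearnhead}, P. \& \textsc{Prangle}, D. (2012). Constructing summary
statistics for approximate Bayesian computation: semi-automatic approximate
Bayesian computation. \emph{J. R. Statist. Soc. B}, \textbf{74}, 419--474.

\bibitem{haldane}
\textsc{Haldane}, J. B. S. (1945). On a method of estimating frequencies.
\emph{Biometrika}, \textbf{33}, 222--225.

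\bibitem{jasra}
\textsc{Jasra}, A. (2014). Approximate Bayesian computation for a class of
time series models. arXiv:1401.0265.

\bibitem{jke}
\textsc{Jasra}, A., \textsc{Kantas}, N. \& \textsc{Ehrlich}, E. (2013).
Approximate inference for observation driven time series models with
intractable likelihoods. arXiv:1303.7318. Journal version: \emph{ACM Trans.
Model. Comput. Simul.}, \textbf{24}(3) (2014), Article 13.

\bibitem{krabbe}
\textsc{Krabbe}, F. B. (2024). Asymptotic properties of the maximum likelihood
estimator for Markov-switching observation-driven models. arXiv:2412.19555.

\bibitem{lee}
\textsc{Lee}, A. (2012). On the choice of MCMC kernels for approximate
Bayesian computation with SMC samplers. In \emph{Proc. Winter Simulation
Conference}.

\bibitem{leroux}
\textsc{Leroux}, B. G. (1992). Maximum-likelihood estimation for hidden Markov
models. \emph{Stoch. Proc. Appl.}, \textbf{40}, 127--143.

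\bibitem{ms}
\textsc{Mikulski}, P. W. \& \textsc{Smith}, P. J. (1976). A variance bound for
unbiased estimation in inverse sampling. \emph{Biometrika}, \textbf{63},
216--217.

\bibitem{petersen}
\textsc{Petersen}, K. (1983). \emph{Ergodic Theory}. Cambridge University
Press.

\bibitem{sgl}
\textsc{Sherlock}, C., \textsc{Golightly}, A. \& \textsc{Lee}, A. (2026).
Robust, partially alive particle Metropolis-Hastings via the Frankenfilter.
arXiv:2601.23173.

\bibitem{sm}
\textsc{Straumann}, D. \& \textsc{Mikosch}, T. (2006).
Quasi-maximum-likelihood estimation in conditionally heteroscedastic time
series: a stochastic recurrence equations approach. \emph{Ann. Statist.},
\textbf{34}, 2449--2495.

\bibitem{wald}
\textsc{Wald}, A. (1949). Note on the consistency of the maximum likelihood
estimate. \emph{Ann. Math. Statist.}, \textbf{20}, 595--601.

\end{thebibliography}

\end{document}
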